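# A Short Proof of the Convergence of Message-Passing Graph Neural Networks with Generic Aggregation on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Cordonnier, Keriven, Tremblay and Vaiter that bounds the distance between a message-passing network on a random graph and its continuous counterpart. The original proof is a probabilistic induction on the depth, which applies a transformed McDiarmid inequality at every step. Ours consists of a telescoping identity, one scalar tail bound and a union bound. We prove the tail bound from first principles, so no concentration inequality is imported. The argument needs less and gives more: one hypothesis of the theorem, and the error term attached to it, can be deleted without loss in the constants. The same identity also handles maximum aggregation.

## 1 Introduction

Graph Neural Networks (GNNs) learn from data carried by the nodes of a graph (Scarselli et al., 2009). In a Message-Passing GNN (MPGNN), each layer updates a node by aggregating the states of its neighbors (Gilmer et al., 2017). One network therefore runs on graphs of every size, which raises the question of what it computes on very large ones.

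For graphs whose nodes are sampled from a latent space, the answer is a continuous network that acts on functions over that space (Keriven et al., 2020; Ruiz et al., 2020). Cordonnier et al. (2024, Section 5.2.1) established this for a generic aggregation, with a non-asymptotic bound that covers convolutions, attention and generalized means.

Their proof starts from the inequality of McDiarmid (1989), extends it to vectors, and then to functions that have bounded differences after a change of variable $\psi^{-1}$. Since $\psi$ does not commute with the expectation, this creates an error $\widetilde D_n$, which is controlled by a separate hypothesis. An induction on the depth follows. Each step halves the failure probability, applies concentration again, and redistributes the Hölder exponents by subadditivity.

**Contributions.** We prove the same theorem, in both its equivariant and invariant forms, with two simplifications.

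- *Concentration is applied to the layer itself.* The only relevant consequence of the change of variable is that resampling $k$ neighbors moves the output by at most $ck^\alpha$. A concave function lies below its tangents, so this property already gives concentration around the true mean, with McDiarmid's constant (Lemma 2). The transformed expectation, the term $\widetilde D_n$ and its hypothesis all disappear.
- *An identity replaces the probabilistic induction.* We exchange continuous layers for discrete ones, one at a time. The $l$th term of the resulting telescoping sum gives the $l$th term of the bound. There is no error recursion to solve and no use of subadditivity.

We also restore a constant that is missing from the published statement, and show that it is needed (Example 1).

**Related work.** The closest work is Cordonnier et al. (2024). We take from it the setting, the statement, and the observation that concentration is only needed at the deterministic features of the limit network. Keriven and Viegas (2026) follow its approach for general aggregations, and we know of no different proof in this generality. Keriven et al. (2020) treat spectral networks. Maskey et al. (2022) treat mean aggregation, uniformly over a class of networks, at a dimension-dependent rate. Levin et al. (2025) and Levin and Chandrasekaran (2026) obtain rates from another kind of hypothesis, continuity in a metric that compares inputs of different sizes.

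Our tools are classical. The telescoping sum is the "Lady Windermere's fan" of numerical analysis (Hairer et al., 1993). Inequality (3) below is an almost sure version of the transportation inequality of Marton (1986, 1996), in the dual form of Bobkov and Götze (1999). We prove it by tensorizing the lemma of Hoeffding (1963) in the manner of Maurey (1991), with the variance argument found in Boucheron et al. (2013). When its hypothesis holds everywhere, Lemma 2 can also be deduced from Marton's and Jensen's inequalities, so we do not claim it as a new concentration result. Our contribution is the use of these tools to shorten the proof and remove a hypothesis.

**Outline.** Sections 2 and 3 describe the random graphs and the networks. Section 4 proves the tail bound, states the theorem, compares it with the published version, and treats maximum aggregation. The complete proof of the main theorem is Lemma 2 together with Appendix A.

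## 2 Notations and Definitions

We fix a number of nodes $n\ge2$ and a depth $L\ge1$. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. Double braces $\{\!\{\cdot\}\!\}$ denote multisets. All maps are Borel measurable. A map $T$ is *$(K,\alpha)$-Hölder* if $\|T(a)-T(b)\|_\infty\le K\|a-b\|_\infty^\alpha$ for all $a,b$ in its domain.

**Random graph model.** Let $P$ be a probability measure on a compact set $\mathcal X\subset\mathbb R^d$, and let $W:\mathcal X^2\to[0,1]$ be symmetric. Draw $X=(X_1,\dots,X_n)\sim P^{\otimes n}$. The random graph $G_n$ is the complete graph on $\{1,\dots,n\}$ with weights $w_{i,j}=W(X_i,X_j)$.

**Graph signal.** A signal is a matrix $Z$ with one row $z_i$ per node. A function $f$ on $\mathcal X$ gives the signal $\iota_Xf$ with rows $f(X_i)$. The maximum absolute error between a signal and a function is
$$\operatorname{MAE}_X(Z,f)=\|Z-\iota_Xf\|_\infty .$$

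## 3 Message-Passing GNNs and their Continuous Counterparts

An MPGNN is specified by aggregations $F^{(1)},\dots,F^{(L)}$ and a readout $R$. On $G_n$, its $l$th layer is the map $\Lambda^{(l)}:\mathbb R^{n\times d_{l-1}}\to\mathbb R^{n\times d_l}$ given by
$$\Lambda^{(l)}(Z)_i=F^{(l)}\big(z_i,\{\!\{(z_j,w_{i,j})\}\!\}_{j\ne i}\big).$$
The readout $R:\mathbb R^{n\times d_L}\to\mathbb R^{d_L}$ depends only on the multiset of rows. The *equivariant* and *invariant* networks are
$$\Theta_{G_n}=\Lambda^{(L)}\circ\dots\circ\Lambda^{(1)}\qquad\text{and}\qquad\overline\Theta_{G_n}=R\circ\Theta_{G_n}.$$

The continuous counterpart maps an input $f=f^{(0)}$ to deterministic, essentially bounded functions $f^{(l)}:\mathcal X\to\mathbb R^{d_l}$. Its outputs are the function $\Theta_{W,P}(f)=f^{(L)}$ and a vector $\overline\Theta_{W,P}(f)$. For $x\in\mathcal X$ and $y\in\mathcal X^{n-1}$, put
$$\Phi^{(l)}(x,y)=F^{(l)}\Big(f^{(l-1)}(x),\{\!\{(f^{(l-1)}(y_j),W(x,y_j))\}\!\}_{1\le j\le n-1}\Big).\tag{1}$$
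Cordonnier et al. (2024) define $f^{(l)}$ as the limit of $\mathbb E\,\Phi^{(l)}(\cdot,Y)$ with $Y\sim P^{\otimes(n-1)}$, and $\overline\Theta_{W,P}(f)$ as the limit of $\mathbb E\,R(\iota_Xf^{(L)})$, as $n\to\infty$. We use these definitions only through Assumptions 4 and 6 below.

## 4 Convergence to the Continuous Counterpart

### 4.1 The Hölder Differences Method

Let $Y,Y'$ be independent with law $P^{\otimes m}$. For $S\subset\{1,\dots,m\}$, let $Y^S$ be obtained from $Y$ by replacing $Y_j$ with $Y'_j$ for every $j\in S$.

**Definition 1 (Hölder differences property).** Let $c\ge0$ and $0<\alpha\le1$. A function $g:\mathcal X^m\to\mathbb R$ has *$(c,\alpha)$-Hölder differences* if, for every $S$,
$$|g(Y)-g(Y^S)|\le c\,|S|^\alpha\quad\text{almost surely.}$$

**Lemma 2 (Concentration under Hölder differences).** *For such a function and every $t>0$,*
$$\mathbb P\big(|g(Y)-\mathbb E\,g(Y)|>c\,t^\alpha\big)\le2e^{-2t^2/m}.$$

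*Proof.* We first show that if $\lambda>0$ and two bounded functions $u,v$ satisfy
$$u(Y)\le v(Y^S)+\lambda|S|\quad\text{almost surely, for every }S,\tag{2}$$
then
$$\ln\mathbb E\,e^{u(Y)}\le\mathbb E\,v(Y)+m\lambda^2/8.\tag{3}$$

Let $m=1$ and $M=\operatorname{ess\,sup}u$. By (2), we have $u\le v$ and $M-\lambda\le v$ almost surely. Thus $h=\max(u,M-\lambda)$ satisfies $u\le h\le v$ and $M-\lambda\le h\le M$ almost surely. The second derivative of $\theta\mapsto\ln\mathbb E\,e^{\theta h}$ is the variance of $h$ under the law proportional to $e^{\theta h}\,\mathrm dP$, so it is at most $\lambda^2/4$. Taylor's formula gives $\ln\mathbb E\,e^h\le\mathbb E\,h+\lambda^2/8$, which implies (3).

For $m>1$, integrate out the last variable:
$$\bar u(y)=\ln\mathbb E\,e^{u(y,Y_m)},\qquad\bar v(y)=\mathbb E\,v(y,Y_m)+\lambda^2/8,\qquad y\in\mathcal X^{m-1}.$$
Let $S\subset\{1,\dots,m-1\}$. By (2) for $S$ and $S\cup\{m\}$, the functions $u(y,\cdot)$ and $v(y^S,\cdot)+\lambda|S|$ satisfy (2) in one variable, for almost every $(y,y')$. The case $m=1$ gives $\bar u(y)\le\bar v(y^S)+\lambda|S|$. Hence $\bar u,\bar v$ satisfy (2) in $m-1$ variables, and (3) follows by induction.

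We now turn to $g$. The choice $S=\{1,\dots,m\}$ shows that $g$ is essentially bounded, and almost surely constant if $c=0$. We may therefore assume that $g$ is bounded, $c>0$ and $\mathbb E\,g(Y)=0$. The concave function $k\mapsto ck^\alpha$ lies below its tangent at $t$, whose slope is $b=c\alpha t^{\alpha-1}$. Almost surely, then,
$$g(Y)-g(Y^S)\le ct^\alpha+b\,(|S|-t).$$
This is (2) for $u=\lambda t+\lambda(g-ct^\alpha)/b$ and $v=\lambda g/b$. With $\lambda=4t/m$, Markov's inequality and (3) give
$$\mathbb P\big(g(Y)>ct^\alpha\big)=\mathbb P\big(u(Y)>\lambda t\big)\le e^{-\lambda t+m\lambda^2/8}=e^{-2t^2/m}.$$
The same bound holds for $-g$. ∎

For $\alpha=1$, the lemma contains McDiarmid's inequality for identically distributed variables and equal constants. The extension to $\alpha<1$ costs only the tangent line.

The following assumptions are those of Cordonnier et al. (2024), with the one on $\widetilde D_n$ removed. Since $n$ is fixed, we also omit their conditions on the behavior of the constants as $n\to\infty$. Assumptions 3 to 5 are made for every $1\le l\le L$.

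**Assumption 3 (Bounded differences of layers).** There is an invertible $(K_\psi,\alpha_\psi)$-Hölder map $\psi$, with $0<\alpha_\psi\le1$, whose range contains the values of $\Phi^{(l)}$, such that
$$\operatorname*{ess\,sup}_{x\in\mathcal X,\,P}\big\|\psi^{-1}(\Phi^{(l)}(x,y))-\psi^{-1}(\Phi^{(l)}(x,y'))\big\|_\infty\le D_n^{(l)}$$
whenever $y$ and $y'$ differ in one coordinate. By the symmetry of (1), it does not matter which one.

**Assumption 4 (Continuous counterpart of layers).** For $Y\sim P^{\otimes(n-1)}$ and $P$-almost every $x$,
$$\|\mathbb E\,\Phi^{(l)}(x,Y)-f^{(l)}(x)\|_\infty\le s_n^{(l)}.$$

**Assumption 5 (Hölder property of layers).** For all weights $w_2,\dots,w_n\in[0,1]$, the map $Z\mapsto F^{(l)}(z_1,\{\!\{(z_j,w_j)\}\!\}_{j\ge2})$ is $(K_{F,n}^{(l)},\alpha_F)$-Hölder, where $0<\alpha_F\le1$.

**Assumption 6 (Readout function).**

1. $\|\mathbb E\,R(\iota_Xf^{(L)})-\overline\Theta_{W,P}(f)\|_\infty\le r_n$.
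2. Changing one coordinate of $x\in\mathcal X^n$ changes $R(\iota_xf^{(L)})$ by at most $C_n$ in norm.
3. $R$ is $K_{R,n}$-Lipschitz.

**Theorem 7 (Convergence of MPGNNs).** *Suppose that Assumptions 3, 4 and 5 hold. For $0<\rho\le1$, set*
$$\varepsilon_l(\rho)=K_\psi\left(\frac12\big(D_n^{(l)}\big)^2n\ln\frac{2^{L+2-l}d_ln}{\rho}\right)^{\alpha_\psi/2}+s_n^{(l)},$$
$$A_n^{(l,L)}=\prod_{k=l+1}^L\big(K_{F,n}^{(k)}\big)^{\alpha_F^{L-k}},\qquad H(\rho)=\sum_{l=1}^LA_n^{(l,L)}\,\varepsilon_l(\rho)^{\alpha_F^{L-l}},$$
*where $A_n^{(L,L)}=1$.*

- ***Equivariant case.*** *With probability at least $1-\rho$,*
$$\operatorname{MAE}_X\big(\Theta_{G_n}(\iota_Xf),\Theta_{W,P}(f)\big)\le H(\rho).\tag{4}$$
- ***Invariant case.*** *If Assumption 6 also holds, then with probability at least $1-\rho$,*
$$\big\|\overline\Theta_{G_n}(\iota_Xf)-\overline\Theta_{W,P}(f)\big\|_\infty\le K_{R,n}H(\rho/2)+C_n\sqrt{\frac n2\ln\frac{4d_L}{\rho}}+r_n.\tag{5}$$

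*Sketch of proof* (details in Appendix A). Run $l$ continuous layers, sample the result, and finish with $L-l$ discrete layers. Passing from $l-1$ to $l$ perturbs the input of the remaining layers by the error of a single layer on deterministic features. Lemma 2 bounds every entry of that error by $\varepsilon_l(\rho)$ with high probability. The remaining layers form an $(A_n^{(l,L)},\alpha_F^{L-l})$-Hölder map, and summing over $l$ gives (4). ∎

The published theorem assumes in addition that, for almost every $x$,
$$\big\|\psi\big(\mathbb E\,\psi^{-1}(\Phi^{(l)}(x,Y))\big)-\mathbb E\,\Phi^{(l)}(x,Y)\big\|_\infty\le\widetilde D_n^{(l)}.\tag{6}$$

**Corollary 8 (Main theorem of Cordonnier et al., 2024).** *Under the assumptions of Theorem 7 and (6), the bounds (4) and (5) hold with $\varepsilon_l+\widetilde D_n^{(l)}$ in place of $\varepsilon_l$, and with $n$ in place of $n/2$ under the square root in (5).*

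*Proof.* Neither change can decrease the right-hand sides. ∎

For $K_\psi=1$, which includes $\psi=\mathrm{id}$ and $\psi(x)=x^{1/p}$, these are exactly the printed bounds. The printed statement omits the factor $K_\psi$ in general, although the concentration inequality used in its proof contains it. The next example shows that the factor must be kept.

**Example 1 (The factor $K_\psi$ is needed).** Let $P$ be uniform on $\{-1,1\}$, let $W=1$ and $f(x)=x$, and take one layer that averages the neighbors. Then $f^{(1)}=0$ and $s_n^{(1)}=0$. For even $n$, each output is the mean of an odd number of signs, so the error is always at least $1/(n-1)$. The map $\psi(x)=Kx$ is admissible for every $K>0$, with $\alpha_\psi=1$, $D_n^{(1)}=2/(K(n-1))$ and $\widetilde D_n^{(1)}=0$. Without the factor $K_\psi=K$, the bound would tend to zero as $K\to\infty$.

**Remark 9.** The proof uses Assumption 3 only to see that the coordinates of $\Phi^{(l)}(x,\cdot)$ have Hölder differences. This property also holds for any Hölder function of an average of bounded messages, whether or not that function is invertible.

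### 4.2 The Case of *max* Aggregation

The telescoping identity is deterministic, so it also replaces the second induction of Cordonnier et al. (2024), which concerns the coordinate-wise maximum. Let
$$\Lambda^{(l)}(Z)_i=\max_{j\ne i}w_{i,j}\,\mu^{(l)}(z_j),\qquad R(Z)=\max_iz_i,$$
and suppose that $f$, $W$ and the message functions $\mu^{(l)}$ are Lipschitz. Assumption 5 holds with $\alpha_F=1$ and with $K_{F,n}^{(l)}$ the Lipschitz constant of $\mu^{(l)}$. The continuous counterpart is
$$f^{(l)}(x)=\max_{y\in\mathcal X}g^{(l)}(x,y),\qquad g^{(l)}(x,y)=W(x,y)\,\mu^{(l)}(f^{(l-1)}(y)),$$
with $\overline\Theta_{W,P}(f)=\max_{\mathcal X}f^{(L)}$. Taking a maximum preserves a common Lipschitz constant. Hence each $g^{(l)}$ has a finite Lipschitz constant $K_g^{(l)}$, which is also valid for $f^{(l)}$. The next statement recovers their rate $(\ln n/n)^{1/d}$, with slightly different constants and range of $\rho$.

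**Proposition 10 (Convergence of max-MPGNNs).** *Suppose that every $\|\cdot\|_\infty$-ball of radius $r\le r_0$ centered in $\mathcal X$ has $P$-measure at least $\kappa(2r)^d$, where $\kappa>0$. Let $N=d_L+n\sum_{l=1}^Ld_l$, let $0<\rho\le1$, and assume that*
$$\eta:=\frac12\left(\frac{\ln(N/\rho)}{\kappa(n-1)}\right)^{1/d}\le r_0.$$
*Then, with probability at least $1-\rho$, the left-hand sides of (4) and (5) are respectively at most*
$$\eta\sum_{l=1}^LA_n^{(l,L)}K_g^{(l)}\qquad\text{and}\qquad\eta\sum_{l=1}^LA_n^{(l,L)}K_g^{(l)}+\eta K_g^{(L)}.$$

The proof is in Appendix B.

## 5 Conclusion

The convergence theorem for generic aggregation follows from two facts. The error of the network is a sum of one-layer errors carried through the later layers. Each one-layer error is small because resampling a few neighbors changes it little. This argument needs neither a transformed expectation nor a hypothesis to control it. As in the original work, the edge weights are functions of the latent positions, and we have not treated graphs with independently sampled edges.

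## Appendix A. Proof of Theorem 7

Define the residual of layer $l$ as the $n\times d_l$ matrix
$$\Delta^{(l)}=\Lambda^{(l)}(\iota_Xf^{(l-1)})-\iota_Xf^{(l)}.$$
By (1), its $i$th row is $\Phi^{(l)}(X_i,(X_j)_{j\ne i})-f^{(l)}(X_i)$.

*Proof of the equivariant case.* Let $T_l=\Lambda^{(L)}\circ\dots\circ\Lambda^{(l+1)}$, so that $T_0=\Theta_{G_n}$ and $T_L=\mathrm{id}$. Since $T_l\circ\Lambda^{(l)}=T_{l-1}$, the following sum telescopes:
$$\Theta_{G_n}(\iota_Xf)-\iota_Xf^{(L)}=\sum_{l=1}^L\Big[T_l\big(\Lambda^{(l)}(\iota_Xf^{(l-1)})\big)-T_l\big(\iota_Xf^{(l)}\big)\Big].$$
By Assumption 5, each $\Lambda^{(k)}$ is $(K_{F,n}^{(k)},\alpha_F)$-Hölder. The composition $T_l$ is therefore $(A_n^{(l,L)},\alpha_F^{L-l})$-Hölder, and for every value of $X$,
$$\operatorname{MAE}_X\big(\Theta_{G_n}(\iota_Xf),\Theta_{W,P}(f)\big)\le\sum_{l=1}^LA_n^{(l,L)}\,\|\Delta^{(l)}\|_\infty^{\alpha_F^{L-l}}.\tag{7}$$

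Let $y,y'\in\mathcal X^{n-1}$ differ in at most $k$ coordinates. Changing these one at a time in Assumption 3 and then applying $\psi$, we get
$$\|\Phi^{(l)}(x,y)-\Phi^{(l)}(x,y')\|_\infty\le K_\psi\big(kD_n^{(l)}\big)^{\alpha_\psi}\quad\text{for almost every }x.$$
Take $(y,y')=(Y,Y^S)$ and apply Fubini's theorem for each of the finitely many sets $S$. It follows that, for almost every $x$, each coordinate of $\Phi^{(l)}(x,\cdot)$ has $(K_\psi(D_n^{(l)})^{\alpha_\psi},\alpha_\psi)$-Hölder differences.

Now condition on $X_i$ and apply Lemma 2 with
$$m=n-1,\qquad t^2=\frac n2\ln\frac{2^{L+2-l}d_ln}{\rho}.$$
By Assumption 4, the conditional mean of an entry $\Delta^{(l)}_{i,q}$ is almost surely at most $s_n^{(l)}$ in absolute value. Hence
$$\mathbb P\big(|\Delta^{(l)}_{i,q}|>\varepsilon_l(\rho)\big)\le2e^{-2t^2/n}=\frac{\rho}{2^{L+1-l}d_ln}.$$
Summed over all entries of all layers, these probabilities total at most $\rho\sum_{l=1}^L2^{l-L-1}<\rho$. So with probability at least $1-\rho$, we have $\|\Delta^{(l)}\|_\infty\le\varepsilon_l(\rho)$ for all $l$, and (7) gives (4). ∎

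*Proof of the invariant case.* Put $U=R(\iota_Xf^{(L)})$. By items 1 and 3 of Assumption 6,
$$\big\|\overline\Theta_{G_n}(\iota_Xf)-\overline\Theta_{W,P}(f)\big\|_\infty\le K_{R,n}\big\|\Theta_{G_n}(\iota_Xf)-\iota_Xf^{(L)}\big\|_\infty+\|U-\mathbb E\,U\|_\infty+r_n.$$
By (4), the first term exceeds $K_{R,n}H(\rho/2)$ with probability at most $\rho/2$. By item 2, each of the $d_L$ coordinates of $U$ has $(C_n,1)$-Hölder differences. Lemma 2 with $m=n$ and $t^2=\frac n2\ln(4d_L/\rho)$ shows that the second term exceeds $C_nt$ with probability at most $\rho/2$. This proves (5). ∎

## Appendix B. Proof of Proposition 10

Condition on $X_i$, and let $y^*$ maximize the $q$th coordinate of $g^{(l)}(X_i,\cdot)$. If $|\Delta^{(l)}_{i,q}|>K_g^{(l)}\eta$, then none of the other $n-1$ points lies in the ball of radius $\eta$ around $y^*$. This has probability at most
$$\exp\big(-(n-1)\kappa(2\eta)^d\big)=\rho/N.$$
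In the same way, each coordinate of $\max_{\mathcal X}f^{(L)}-\max_if^{(L)}(X_i)$ exceeds $K_g^{(L)}\eta$ with probability at most $\rho/N$. With probability at least $1-\rho$, none of these $N$ events occurs. The first bound then follows from (7), which uses only Assumption 5. The second follows because $R$ is $1$-Lipschitz. ∎
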